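# Fast Policy Learning and Transfer beyond Linear-Quadratic Control: The Exact Order of Entropy-Regularized Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that entropy-regularized iterative policy optimization (IPO) converges doubly exponentially in nonlinear control problems with unbounded states, actions and costs. For Lipschitz systems with light-tailed noise and a standard stability condition, this holds from every initial policy with quadratically bounded cost. It also holds when the optimal policy of a linear-quadratic control (LQC) problem is transferred to any nearby environment, even a discontinuous one. For Gaussian noise, the order of convergence under transfer approaches $2^\nu$ as the distance shrinks, where
$$\nu=\min\Big\{1,\ \frac{\log(1/(\gamma\rho_0^2))}{\log(2/\gamma)}\Big\},$$
$\gamma$ is the discount factor, and $\rho_0$ is the spectral radius of the source's closed loop. Convergence is quadratic for $\rho_0<1/\sqrt2$, and above this threshold the formula is sharp for every source. Entropy regularization is necessary: without it, an arbitrarily small perturbation can require exponentially more iterations. Finally, a policy evaluation error of size $\delta$ is shown to cost only $O(\delta^2)$.

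## 1. Introduction

In reinforcement learning (RL), each policy update usually requires a new round of interaction with the environment. Two common ways to reduce the number of rounds are to add an entropy bonus to the objective and to start from the optimal policy of a simpler model.

Guo, Li and Xu [4] analyzed both for discounted LQC. Their IPO method converges locally with order at least $3/2$, and it does so from the first step when initialized with the optimal policy of a nearby LQC problem. Two questions remain. First, a linear model usually approximates a nonlinear system, so one wants fast transfer to targets that are not linear-quadratic. Second, in LQC the gain update of IPO is Hewer's iteration [8], which does not involve the regularization parameter. The LQC setting therefore cannot show whether entropy regularization is what makes learning fast.

**Our work.** We answer both questions. Let $G_N$ be the optimality gap after $N$ iterations.

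1. If the *optimal* closed loop contracts up to light-tailed fluctuations, then $G_N\le C\exp(-cp^N)$ with an explicit $p\in(1,2]$ (Theorem 4.2). This gives global super-linear convergence for Lipschitz nonlinear systems (Theorem 4.4).
2. An optimal LQC policy transfers with this rate to every Borel environment within a fixed relative distance of the source. That distance does not depend on the regularization parameter (Theorem 5.1).
3. When $p<2$, the order cannot be improved, however close the target is (Theorem 5.3). For example, $\gamma=0.99$ and $\rho_0=0.9$ give $p\approx1.24$. With polynomially tailed noise, convergence can be merely linear.
4. Without regularization, accuracy $\delta$ can require $\Omega(\log(1/\delta)/\log\log(1/\delta))$ iterations. In the same environment, every regularized problem needs $O(\log\log(1/\delta))$ (Theorem 5.6).
5. The fast rate survives inexact policy evaluation, down to the square of the evaluation error (Theorem 6.1).

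With unbounded costs, the error can exceed the regularization parameter at distant states in every iteration. The iterates then never enter a sup-norm neighborhood where Newton's method converges quadratically. We instead prove a pointwise quadratic recursion that involves only the optimal policy (Lemma 3.1). Each step squares the error but doubles the moment needed to control it. Contraction of the closed loop recovers part of this loss, and the balance determines $p$.

IPO acts here on all randomized policies, and we count policy evaluations. An order $p$ always refers to a bound $C\exp(-cp^N)$, not to a one-step inequality for $G_N$.

**Related works of policy iteration.** Policy iteration is a Newton method [15], and it converges quadratically for LQC [8]. A global linear rate for LQC is given in [2]. Santos and Rust [16] proved orders $3/2$ and $2$ for discretized problems under concavity and regularity assumptions. Our doubling of exponents is modeled on Moser's iteration [12], and the threshold $1/\sqrt2$ is the one suggested by Nelson's hypercontractivity theorem [13]. Our lower bound builds on the folklore example in which policy iteration repairs a chain one state at a time.

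**Related works of entropy regularization.** IPO is also known as soft policy iteration [6]. For finite state and action spaces, its local quadratic convergence was proved in [1], and in [10] with a neighborhood free of visitation probabilities. For diffusions, see [9] for convergence, [11] for super-exponential rates with bounded regular coefficients, and [3, 17] for unbounded coefficients. Those results use the smoothing of a diffusion. Our upper bounds allow degenerate noise, and even no noise.

**Related works of transfer learning.** The closest result is [4, Theorem 6.1], where both environments are linear-quadratic. Continuous-time transfer is studied in [5], and policy gradient methods for parametric, nearly linear systems in [7]. We know of no earlier super-linear rate for discrete-time nonlinear, nonsmooth problems with unbounded costs.

**Notations and organization.** We write $z=(x,u)$, $|\cdot|$ for the Euclidean norm, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Positive constants $C,c$ may change from line to line. They never depend on the state, the action, the exponent $q$ or the iteration number.

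Section 2 formulates the problem, and Section 3 gives the error recursion. Section 4 proves super-linear convergence, Section 5 treats transfer and the lower bounds, and Section 6 treats inexact evaluation. All lemmas are proved in Section 7.

## 2. Regularized Control Problem and Solution

### 2.1. Problem Formulation

An *environment* is a pair $(F,\ell)$ of Borel functions on $\mathbb R^n\times\mathbb R^k$. The state follows
$$x_{t+1}=F(x_t,u_t)+w_t,$$
where the $w_t$ are i.i.d., centered and independent of $x_0$. Both $w_t$ and $x_0$ have finite second moments. The following is assumed throughout.

**Assumption 2.1.** For some $L\ge1$ and all $z$,
$$|F(z)|\le L\langle z\rangle,\qquad L^{-1}|z|^2-L\le\ell(z)\le L\langle z\rangle^2 .$$

Fix $\gamma\in(0,1)$ and $\tau>0$. A policy is a Borel family of densities $\pi(u|x)$, and $\mathcal P_\pi$ is its transition operator. Its value function is
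$$J_\pi=\sum_{t\ge0}\gamma^t\mathcal P_\pi^t\ell_\pi,\qquad \ell_\pi(x)=\int\big(\ell(x,u)+\tau\log\pi(u|x)\big)\pi(u|x)\,du .$$
The integral is defined in $(-\infty,\infty]$ through the relative entropy with respect to $e^{-\ell/\tau}du$. The Gibbs variational principle gives
$$\mathbb E_{u\sim\pi(\cdot|x)}|z|^2\le 2L\,\ell_\pi(x)+C. \tag{2.1}$$

Let $\mathcal V$ be the set of Borel functions with $-C\le V\le C\langle x\rangle^2$ for some $C$. A policy is *admissible* if $J_\pi\in\mathcal V$. For $V\in\mathcal V$, set
$$\mathcal Q_V(z)=\ell(z)+\gamma\,\mathbb E V(F(z)+w),\qquad TV=-\tau\log\int e^{-\mathcal Q_V/\tau}du,\qquad \pi_V=e^{(TV-\mathcal Q_V)/\tau}.$$
With $T_\pi V=\ell_\pi+\gamma\mathcal P_\pi V$, we have
$$T_\pi V=TV+\tau\,\mathrm{KL}(\pi\|\pi_V). \tag{2.2}$$

Starting from an admissible $\pi^{(0)}$, the method is
$$\pi^{(N+1)}=\pi_{J_N},\qquad J_N:=J_{\pi^{(N)}}. \tag{IPO}$$
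For LQC and a Gaussian initial policy with linear mean, this is the update of [4].

### 2.2. Optimal Value Function and Policy

Let $J^*=\inf_\pi J_\pi$. The following facts are standard in dynamic programming. We include a proof because no continuity is assumed.

**Theorem 2.2.** *All iterates of (IPO) are admissible, and $J_{N+1}\le TJ_N\le J_N$. The function $J^*$ is the unique fixed point of $T$ in $\mathcal V$, and $\pi^*=\pi_{J^*}$ is optimal. For every admissible $\pi$,*
$$J_\pi-J^*=\tau\sum_{t\ge0}\gamma^t\mathcal P_\pi^t\,\mathrm{KL}(\pi\|\pi^*). \tag{2.3}$$

**Lemma 2.3.** *Let $V\in\mathcal V$ and $T_\pi V\le V+\eta\langle x\rangle^2$, where $0\le\eta\le1/(4L)$. Then*
$$(\gamma\mathcal P_\pi)^t\langle x\rangle^2\le C(1-c)^t\langle x\rangle^2,\qquad J_\pi\le V+C\eta\langle x\rangle^2 .$$
*The constants do not depend on $\pi$ or $\eta$, and depend on $V$ only through its two bounds.*

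*Proof (of Theorem 2.2).* By (2.2), $T_{\pi^{(N+1)}}J_N=TJ_N\le J_N$. Lemma 2.3 gives $J_{N+1}\le J_N$, and applying $T_{\pi^{(N+1)}}$ gives $J_{N+1}\le TJ_N$. By (2.1), the $J_N$ are uniformly bounded below. By monotone convergence, their limit is a fixed point of $T$ in $\mathcal V$.

Let $V\in\mathcal V$ be any fixed point. If $J_\pi(x)<\infty$, then (2.1) shows that $\gamma^t\mathcal P_\pi^tV(x)\to0$. Hence $V(x)\le T_\pi^tV(x)\to J_\pi(x)$. Lemma 2.3 also gives $J_{\pi_V}\le V$, so $V=J^*=J_{\pi_V}$. Finally, (2.3) follows by iterating (2.2) with $V=J^*$. ∎

## 3. Analysis of the Value Function Error

Define $e_N=J_N-J^*\ge0$ and $G_N=\mathbb E\,e_N(x_0)$. Write $\mathcal P=\mathcal P_{\pi^*}$ and
$$\theta=\frac{\gamma^2}{\tau(1-\gamma)},\qquad \mathcal K=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathcal P^t .$$
The Markov operator $\mathcal K$ runs the optimal closed loop for a geometric number of steps, and always for at least one.

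**Lemma 3.1 (Recursion along the optimal closed loop).** *At every state,*
$$e_{N+1}\le\gamma\,\mathcal Pe_N\qquad\text{and}\qquad e_{N+1}\le\theta\,\mathcal K[e_N^2].$$

The second inequality is where entropy regularization enters. The transition operators of the iterates do not appear in it, so their state distributions never have to be compared with the optimal one.

We also need a tail estimate for Gibbs policies.

**Lemma 3.2.** *Suppose $u$ has a density bounded by $\exp((y^2-|u-u_0|^2)/b)$, where $y\ge0$ and $b>0$. Then, for $q\ge1$,*
$$\|(|u-u_0|-2y)_+\|_q\le C\sqrt q,\qquad C=C(b,k).$$
*In particular, if $|u|^2/L'-L'\le\mathcal Q\le L'\langle z\rangle^2$, then $\|u\|_q\le C(\langle x\rangle+\sqrt q)$ under the density proportional to $e^{-\mathcal Q(x,\cdot)/\tau}$.*

## 4. Iterative Policy Optimization Method

### 4.1. Super-linear Convergence

**Definition 4.1.** Let $D\ge0$ be a Borel function, $\rho\in(0,1)$, and $\sigma:[2,\infty)\to(0,\infty]$. The optimal closed loop has *drift $(D,\rho,\sigma)$* if, for every $q\ge2$, we have $\|D(x_0)\|_q\le\sigma(q)$ and
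$$\big\|\big(D(F(x,u)+w)-\rho D(x)\big)_+\big\|_q\le(1-\rho)\sigma(q)\quad\text{for all }x,\text{ with }u\sim\pi^*(\cdot|x).$$

For a tail index $a\in(0,2]$, define
$$\nu(\rho)=\min\Big\{1,\ \frac{\log(1/(\gamma\rho^2))}{\log(4^{1/a}/\gamma)}\Big\},\qquad p(\rho)=2^{\nu(\rho)}. \tag{4.1}$$
Then $p(\rho)>1$, and $p(\rho)=2$ exactly when $\rho\le2^{-1/a}$. We will use the tail condition
$$\|w\|_q+\|x_0\|_q\le Cq^{1/a}\quad\text{for all }q\ge2. \tag{T}$$
The case $a=2$ covers Gaussian and bounded variables.

**Theorem 4.2 (Super-linear convergence of IPO).** *Assume drift $(D,\rho,\sigma)$ and $e_0\le M(1+D)^2$.*

*(a) If $\sigma(q)<\infty$ for all $q$, then $G_N^{1/N}\to0$.*

*(b) If $\sigma(q)\le\bar\sigma q^{1/a}$ and $\rho\ne2^{-1/a}$, there is $C_1=C_1(\rho,\bar\sigma,a)$ such that, for all $j_0,N\ge0$,*
$$\theta\,G_{j_0+N}\le\big(C_1\theta M\gamma^{j_0}\big)^{2^{\lfloor\nu(\rho)N\rfloor}}.$$
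*In particular, $G_N\le C\exp(-c\,p(\rho)^N)$, with constants depending only on $(\gamma,\tau,\rho,\bar\sigma,a,M)$.*

The excluded value of $\rho$ can always be avoided by increasing $\rho$ slightly. The proof rests on the following estimate.

**Lemma 4.3 (Moment doubling).** *Assume drift $(D,\rho,\sigma)$ and $e_0\le M(1+D)^2$. Then*
$$\mathcal P^je_0\le M\big(1+\sigma(2)+\rho^jD\big)^2. \tag{4.2}$$
*For $\lambda>0$, let $f_0=\lambda\gamma^j\mathcal P^je_0$ and $f_{i+1}=\mathcal K[f_i^2]$. Then*
$$\mathbb Ef_m(x_0)\le\big(\lambda M\gamma^jB_{j,m}^2\big)^{2^m},\qquad B_{j,m}=1+\sigma(2)+\sum_{i=0}^m\rho^{j+i}\sigma(2^{i+2}).$$
*Under the hypotheses of Theorem 4.2(b), $\gamma^jB_{j,m}^2\le C_1\gamma^{j_0}$ whenever $j+m\ge j_0+m/\nu(\rho)$.*

*Proof (of Theorem 4.2).* Take $\lambda=\theta$. Applying the first inequality of Lemma 3.1 for $j$ steps and the second for $m$ steps gives $\theta e_{j+m}\le f_m$.

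In case (a), $B_{j,m}\le B_{0,m}<\infty$. Hence $\limsup_N G_N^{1/N}\le\gamma^{2^m}$ for every $m$.

In case (b), take $m=\lfloor\nu(\rho)N\rfloor$ and $j=j_0+N-m$. For the last assertion, fix $j_0$ with $C_1\theta M\gamma^{j_0}\le e^{-1}$. ∎

### 4.2. Global Convergence for Nonlinear Systems

The drift condition can be verified without reference to any linear model.

**Theorem 4.4 (Global super-linear convergence).** *Assume (T), and suppose that for all $x,x',u$,*
$$|F(x,u)-F(x',u)|\le C\langle x-x'\rangle,\qquad|\ell(x,u)-\ell(x',u)|\le C\langle x-x'\rangle(1+|x|+|x'|+|u|).$$
*Suppose also that*
$$J^*(x)\le\kappa\,\ell(x,u)+C\quad\text{for all }(x,u),\qquad\text{with }1\le\kappa<\frac1{1-\gamma}. \tag{4.3}$$
*Let $\rho\ne2^{-1/a}$ satisfy $(1-1/\kappa)/\gamma<\rho^2<1$. Then, from every admissible initial policy,*
$$G_N\le C\exp(-c\,p(\rho)^N).$$

Condition (4.3) is of the kind used to prove stability of discounted optimal controllers [14]. Suppose some policy satisfies $\mathbb E_x\ell_\pi(x_t)\le C(1-c)^t|x|^2+C$. Then $\kappa$ can be chosen independently of $\gamma$, so (4.3) holds for all $\gamma$ close to $1$.

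**Lemma 4.5.** *Under the hypotheses of Theorem 4.4, drift $(D,\rho,Cq^{1/a})$ holds with $D=\sqrt{(J^*)_+}$, and $1+D\asymp\langle x\rangle$.*

*Proof (of Theorem 4.4).* Admissibility gives $e_0\le C\langle x\rangle^2\le M(1+D)^2$ for some $M$. Apply Theorem 4.2(b). ∎

## 5. Transfer Learning for RL

**Problem set-up.** The source environment is
$$F^\circ(z)=Ax+Bu,\qquad\ell^\circ(z)=x^\top Qx+u^\top Ru,$$
with $Q,R\succ0$ and $(A,B)$ stabilizable. By [4, Theorem 2.1], its optimal value function and policy are
$$J^\circ(x)=x^\top Px+\text{const},\qquad\pi^\circ(\cdot|x)=\mathcal N\big(-K^\circ x,\tfrac\tau2H^{-1}\big),\qquad H=R+\gamma B^\top PB .$$
Here $P$ solves the discounted Riccati equation and $K^\circ=\gamma H^{-1}B^\top PA$. Neither depends on $\tau$.

Put $A^\circ=A-BK^\circ$ and $\xi=u+K^\circ x$. We assume that the spectral radius $\rho_0$ of $A^\circ$ is less than $1$.

For $r\ge1$, a target $(F,\ell)$ is *$(\varepsilon,r)$-close* if
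$$|F-F^\circ|\le\varepsilon(r+|z|),\qquad|\ell-\ell^\circ|\le\varepsilon(r+|z|)^2 .$$
Only measurability is required, and large $r$ allows arbitrary bounded perturbations. Throughout this section, IPO runs in the target from $\pi^{(0)}=\pi^\circ$.

### 5.1. Fast Transfer to Nonlinear Environments

**Theorem 5.1.** *Assume (T), and let $\rho\in(\rho_0,1)$ with $\rho\neq2^{-1/a}$. There is $\varepsilon_0>0$, depending only on $(A,B,Q,R,\gamma,\rho)$, with the following property. For all $\tau>0$ and $r\ge1$, there is $C_2$ such that, in every $(\varepsilon,r)$-close target with $\varepsilon\le\varepsilon_0$, the policy $\pi^\circ$ is admissible and*
$$\theta\,G_{j_0+N}\le\big(C_2\,\varepsilon\,\gamma^{j_0}\big)^{2^{\lfloor\nu(\rho)N\rfloor}}\qquad\text{for all }j_0,N\ge0 .$$

If $C_2\varepsilon<1$, one can take $j_0=0$, so no burn-in is needed. If $\rho_0<2^{-1/a}$, one can take $\nu(\rho)=1$, which is quadratic convergence.

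**Lemma 5.2.** *Let $|\cdot|_*$ be a norm with $|A^\circ|_*<\rho$, and let $D(x)=|x|_*$. There is $\varepsilon_0>0$, depending only on $(A,B,Q,R,\gamma,\rho)$ and this norm, such that every $(\varepsilon,r)$-close target with $\varepsilon\le\varepsilon_0$ satisfies Assumption 2.1 and has the following properties:*

- *$\pi^\circ$ is admissible and $e_0\le C\varepsilon(1+D)^2$;*
- *drift $(D,\rho,\sigma)$ holds with $\sigma(q)=C(\sqrt q+\|w\|_q+\|x_0\|_q)$.*

*The constant $C$ depends neither on $\varepsilon$ nor on the target.*

*Proof (of Theorem 5.1).* Such a norm exists because $\rho>\rho_0$. Apply Theorem 4.2(b) with $M=C\varepsilon$. ∎

By Theorem 4.2(a), transfer is super-linear whenever $w$ and $x_0$ have all moments.

### 5.2. Sharpness of the Order

**Theorem 5.3.** *Fix $\tau>0$ and $\varepsilon>0$.*

*(a) Suppose that (T) holds, that $w$ has a density at least $\exp(-C\langle y\rangle^a)$, and that $\rho_0\ge2^{-1/a}$. For every $p>p(\rho_0)$, some $(\varepsilon,1)$-close target has $G_N\ge\exp(-p^N)$ for infinitely many $N$.*

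*(b) Suppose that $\rho_0>0$ and that $w$ has a density at least $c\langle y\rangle^{-b}$ for some $b$. Then some $(\varepsilon,1)$-close target has $G_N\ge e^{-CN}$ for infinitely many $N$.*

In case (a), Theorems 5.1 and 5.3 together give the exact order:
$$\lim_{\varepsilon\downarrow0}\ \inf_{(\varepsilon,1)\text{-close targets}}\ \liminf_{N\to\infty}\Big(\log\frac1{G_N}\Big)^{1/N}=p(\rho_0).$$
In particular, the inequality $G_{N+1}\le CG_N^{3/2}$ of [4] cannot extend to nonlinear targets when $p(\rho_0)<3/2$.

**The construction.** We place an error far from the origin and let IPO move it outward along an orbit of $A^\circ$.

Fix $\rho\in(\rho_0,1)$, a norm $|\cdot|_*$ and $c_0\in(0,1)$ with $|A^\circ|_*\le(1-c_0)\rho$. An eigenvalue of modulus $\rho_0$ gives a real invariant subspace on which $A^\circ/\rho_0$ is an isometry for a suitable norm. Choose vectors $v_i$, $i\in\mathbb Z$, in this subspace, with $A^\circ v_i=v_{i-1}$ and with that norm equal to $\rho_0^{-i}$. For small $\omega>0$, put
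$$D(x)=\inf_i|x-(1-\omega)v_i|_*,\qquad S_i=\{x:|x-v_i|_*\le c_0D(v_i)\}.$$
Comparing the norms of $v_i$ and $(1-\omega)v_l$ gives $D(v_i)\asymp\omega\rho_0^{-i}$, uniformly in small $\omega$. Thus the balls $S_i$ are disjoint, and $|x|\asymp\rho_0^{-i}$ on $S_i$.

Choose a set $I$ of *active* indices and numbers $0\le\beta_i\le\omega\rho_0^{-2i}-1$ for $i\in I$. Outside the active balls, put $F=F^\circ$ and $\bar\pi=\pi^\circ$. On an active ball $S_i$, with $s(y)=1/(1+e^{-y})$, put
$$(F,\bar\pi)=\begin{cases}\big(v_{i-1}+B\xi,\ \ 2s(\beta_i)\,\pi^\circ\big)&\text{if }\xi_1\ge0\quad\text{(follow)},\\[2pt]\big((1-\omega)v_{i-1}+B\xi,\ \ 2s(-\beta_i)\,\pi^\circ\big)&\text{if }\xi_1<0\quad\text{(exit)}.\end{cases}$$
Define the cost by
$$\ell(z)=J^\circ(x)-\gamma\,\mathbb EJ^\circ(F(z)+w)-\tau\log\bar\pi(u|x).$$
The error that follows an exit is measured by
$$\eta_t=\frac\gamma\tau\sup_i\mathbb E\big[e_t\big((1-\omega)v_i+B\xi+w\big)\,\big|\,\xi_1<0\big],\qquad\xi\sim\mathcal N(0,\tfrac\tau2H^{-1}).$$

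**Lemma 5.4.** *For small enough $\omega$, every such target is $(\varepsilon,1)$-close, with $J^*=J^\circ$, $\pi^*=\bar\pi$ and $\eta_t\le C\gamma^t$. In case (a), also $\eta_t\le C\exp(-c\,p(\rho)^t)$. The constants do not depend on $I$ or $(\beta_i)$.*

**Lemma 5.5 (Propagation of the error).** *Fix such an $\omega$ and $g\in(0,\gamma)$. There are $\zeta,c_1\in(0,1)$ and $\bar\Lambda,C_3\ge1$, independent of $I$ and $(\beta_i)$, with $c_1\bar\Lambda\le1/2$ and the following property. Suppose that $i+1\in I$, $\Lambda>0$, and*
$$e_t\ge\tau\Lambda\text{ on }S_i,\qquad\eta_t\le\zeta\Lambda,\qquad\rho_0^{-2i}\ge C_3(1+\Lambda).$$

*(i) If $\Lambda\ge\bar\Lambda$ and $\beta_{i+1}=(g+\gamma)\Lambda/2$, then $e_{t+1}\ge\tau g\Lambda$ on $S_{i+1}$.*

*(ii) If $\Lambda\le\bar\Lambda$ and $\beta_{i+1}=0$, then $e_{t+1}\ge\tau c_1\Lambda^2$ on $S_{i+1}$.*

*Proof (of Theorem 5.3).* In case (a), fix $\nu'\in(0,\nu(\rho))$. In case (b), put $\nu'=0$. For large $N$, let $m=\lfloor\nu'N\rfloor$ and $j=N-m$, and define the decreasing sequence
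$$\Lambda_t=\bar\Lambda g^{t-j}\quad(0\le t\le j),\qquad\Lambda_{t+1}=c_1\Lambda_t^2\quad(j\le t<N).$$
Let $i_0$ be the least integer with $\rho_0^{-2i_0}\ge\max\{C_3,3/\omega\}(1+\Lambda_0)$. Activate $i_0,\dots,i_0+N$, with
$$\beta_{i_0}=2\Lambda_0+2,\qquad\beta_{i_0+t+1}=\begin{cases}(g+\gamma)\Lambda_t/2,&t<j,\\0,&t\ge j.\end{cases}$$
These values satisfy the constraint on $\beta_i$. Since $i_0\to\infty$ with $N$, a sufficiently sparse sequence of values of $N$ gives disjoint blocks. We activate all of these blocks in one target.

Fix a block with $N$ large. For $t\le j$, Lemma 5.4 gives $\eta_t/\Lambda_t\le C\gamma^j$. For $j<t\le N$, we have $t-j\le\nu't$, so $\Lambda_t\ge\exp(-C2^{\nu't})$, while $\eta_t\le C\exp(-c2^{\nu(\rho)t})$. Hence $\eta_t\le\zeta\Lambda_t$ for all $t\le N$.

On $S_{i_0}$, (2.3) gives
$$e_0\ge\tau\,\mathrm{KL}(\pi^\circ\|\bar\pi)=\tau\log\cosh(\beta_{i_0}/2)\ge\tau\Lambda_0.$$
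By Lemma 5.5 and induction, $e_N\ge\tau\Lambda_N$ on $S_{i_0+N}$. Another use of (2.3) gives
$$G_N\ge\gamma\tau\Lambda_N\,\mathbb P_{\pi^{(N)}}(x_1\in S_{i_0+N}).$$
By (2.1) and $J_N\le J_0$, the event $|F(x_0,u_0)|\le C$ has probability at least $1/2$, uniformly in $N$. The ball $S_{i_0+N}$ has volume at least $c$ and lies within distance $Cg^{-j/2}\rho_0^{-N}$ of the origin.

In case (b), $\Lambda_N=\bar\Lambda$, and the density bound gives $G_N\ge e^{-CN}$. In case (a), it gives
$$\log(1/G_N)\le C2^{\nu'N}+C\big(g^{-(1-\nu')/2}\rho_0^{-1}\big)^{aN}.$$
Since $\rho_0\ge2^{-1/a}$, definition (4.1) says that $\nu=\nu(\rho_0)$ satisfies
$$2^\nu=\big(\gamma^{-(1-\nu)/2}\rho_0^{-1}\big)^a.$$
Choose $\rho$, $\nu'$ and $g$ close enough to $\rho_0$, $\nu(\rho_0)$ and $\gamma$. Both terms are then $o(p^N)$. ∎

### 5.3. Necessity of Entropy Regularization

For $\tau=0$, IPO becomes ordinary policy iteration started from $u=-K^\circ x$.

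**Theorem 5.6.** *Let $\tau=0$ and let the noise be nondegenerate Gaussian. For every $\varepsilon>0$, there is a target with $|F-F^\circ|\le\varepsilon$ and $|\ell-\ell^\circ|\le\varepsilon$ in which every greedy step is unique and*
$$G_N\ge\exp(-CN\log N)\qquad\text{for all }N\ge2 .$$

If $\varepsilon$ is small and $x_0$ is sub-Gaussian, Theorem 5.1 applies to this same target for every $\tau>0$. Each gap is measured in its own objective.

*Proof (of Theorem 5.6).* Here $J^\circ$ is the source value function at $\tau=0$. Let $S$ be the closed ball of radius $\omega$ about $0$. For the chain $x_{t+1}=A^\circ x_t+w_t$, put $g(x)=\mathbb E_x\gamma^{t_S}$, where $t_S\ge0$ is the hitting time of $S$. Put $\varphi(y)=\gamma\,\mathbb Eg(y+w)$.

We have $g=1$ on $S$ and $0<g\le\gamma$ elsewhere. Gaussian convolution is injective on $L^\infty$, so $\varphi$ is nonconstant. It is also real analytic. Hence, along some segment in $S$, it takes every value in an interval $[\varphi_*-b,\varphi_*]$ with $0<b\le(1-\gamma)/2$.

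Fix $s_0\in(0,1/e]$. For $0\le s\le s_0$, define
$$\varphi_s=\varphi_*-\frac b{\log(1/s)},\qquad\alpha_s=\int_0^s\frac{b\,dt}{\log^2(1/t)},$$
with $\varphi_0=\varphi_*$. Let $y_s$ be the first point of the segment where $\varphi=\varphi_s$. It is a Borel function of $s$.

We specify the dynamics and an advantage function $\mathcal A$:

- On $S$, the action $\xi=(s_0-s,0,\dots,0)$, called action $s$, has $F=y_s$ and $\mathcal A=\alpha_s$.
- Off $S$, the action $\xi=0$ has $F=F^\circ$ and $\mathcal A=0$.
- Every other action has $F=F^\circ$ and $\mathcal A=\xi^\top H\xi+2s_0$.

Set $\ell=J^\circ(x)-\gamma\,\mathbb EJ^\circ(F+w)+\mathcal A$. Both perturbations are at most $C(\omega+s_0)$, which we make smaller than $\varepsilon$. By telescoping, a policy of finite cost has value $J^\circ+\sum_t\gamma^t\mathbb E\mathcal A(z_t)$. Since $\min_u\mathcal A=0$, we get $J^*=J^\circ$.

Consider the policy that uses action $s$ on $S$ and $\xi=0$ elsewhere. The source policy is the case $s=s_0$. Its error is $vg$, where
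$$v=\frac{\alpha_s}{1-\varphi_s}\le\frac s2.$$
Actions of the third kind are therefore never greedy. On $S$, the greedy step minimizes $\alpha_s+\varphi_sv$. The derivative in $s$ is $b(1-v/s)/\log^2(1/s)$, so the unique minimizer is $s=v$. Thus $e_N=v_Ng$, with
$$v_{N+1}\ge\alpha_{v_N}\ge\frac{b\,v_N}{2\log^2(2/v_N)}.$$
The numbers $l_N=\log(1/v_N)$ satisfy $l_{N+1}\le l_N+2\log(1+l_N)+C$, so $l_N\le CN\log N$. Finally, $G_N=v_N\mathbb Eg(x_0)$. ∎

## 6. Extension to Inexact Policy Evaluation

Suppose that only a Borel estimate of the state-action value is available, and that the update is
$$\pi^{(N+1)}\propto e^{-\widehat{\mathcal Q}_N/\tau},\qquad|\widehat{\mathcal Q}_N-\mathcal Q_{J_N}|\le\delta\langle z\rangle^2. \tag{6.1}$$

**Theorem 6.1.** *In the setting of Theorem 4.4 or Theorem 5.1, there are $\delta_0,C>0$ such that, for $0<\delta\le\delta_0$, all iterates of (6.1) are admissible and*
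$$G_N\le C\delta^2\qquad\text{for every }N\ge\frac{\log\log(1/\delta)}{\log p(\rho)}+C .$$

This also fails without regularization. In the target of Theorem 5.6, whenever $v_N\le\delta/4$, an evaluation error $\delta$ can force the action with $\alpha_s=\delta/2$. The next gap is then at least $c\delta$.

**Lemma 6.2.** *For small $\delta$, the iterates of (6.1) are admissible and, with constants independent of $\delta$,*
$$e_N\le\gamma^N\mathcal P^Ne_0+C\delta\langle x\rangle^2,\qquad e_{N+1}\le C_4\,\mathcal K[e_N^2]+C\delta^2\langle x\rangle^4 .$$

*Proof (of Theorem 6.1).* Let $m=\lceil\log_2(2\log(1/\delta))\rceil$, $j=N-m$ and $\lambda=2C_4$. Let $f_i$ be as in Lemma 4.3. For a large constant $C_5$, define
$$d_0=C_5\delta\langle x\rangle^2,\qquad d_{i+1}=\mathcal K[d_i^2]+d_0^2 .$$
Lemma 6.2 and $(f+d)^2\le2f^2+2d^2$ give $\lambda e_{j+i}\le f_i+d_i$ by induction. For $N\ge m/\nu(\rho)+C$, Lemma 4.3 gives $\mathbb Ef_m(x_0)\le e^{-2^m}\le\delta^2$.

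Write $[f]_q=\sup_t\|f(x_t)\|_q$, where $(x_t)$ follows $\pi^*$. Jensen's inequality gives $[\mathcal Kf]_q\le[f]_q$. Since $1+D\asymp\langle x\rangle$, the drift condition gives $[d_0]_q\le C_6\delta q^{2/a}$.

Put $y_i=C_6\delta\,4^{(m-i)/a}$. For small $\delta$ we have $2y_0\le4^{-1/a}$. Starting from $[d_0]_{2^m}\le y_0$, induction gives
$$[d_{i+1}]_{2^{m-i-1}}\le[d_i]_{2^{m-i}}^2+[d_0]_{2^{m-i}}^2\le2y_i^2\le y_{i+1}.$$
Hence $\mathbb Ed_m(x_0)\le2y_{m-1}^2\le C\delta^2$. ∎

## 7. Detailed Proofs

### 7.1. Proofs in Sections 2 and 3

**Proof of Lemma 2.3.** Let $U=V+C_0\ge0$. By (2.1), for $C_0$ large,
$$0\le\gamma\mathcal P_\pi U\le U-\ell_\pi+\eta\langle x\rangle^2-(1-\gamma)C_0\le U-\frac{\langle x\rangle^2}{4L}.$$
Thus $U\asymp\langle x\rangle^2$ and $\gamma\mathcal P_\pi U\le(1-c)U$, which proves the first claim. Iterating the hypothesis gives $T_\pi^tV\le V+C\eta\langle x\rangle^2$. Let $t\to\infty$. ∎

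**Proof of Lemma 3.1.** We first derive an identity for any two admissible policies $\pi,\pi'$, with values $J,J'$ and errors $e,e'$. Fix $x$ and write $\mathbb E_*$ for expectation over $u\sim\pi^*(\cdot|x)$. Set
$$h=\mathcal Q_J-\mathcal Q_{J^*},\qquad h'=\mathcal Q_{J'}-\mathcal Q_{J^*},\qquad\psi=TJ-J^*,\qquad\chi=\pi'/\pi^* .$$
Then $h,h'\ge0$, $\mathbb E_*h=\gamma\mathcal Pe$ and $\mathbb E_*h'=\gamma\mathcal Pe'$. Since $J^*\le TJ\le T_{\pi^*}J$,
$$0\le\psi\le\mathbb E_*h,\qquad\text{and by definition}\qquad\tau\log(\pi_J/\pi^*)=\psi-h. \tag{7.1}$$
We have $J'=T_{\pi'}J'=T_{\pi'}J-\mathbb E_{\pi'}[h-h']$. So (2.2) gives
$$e'=\tau\,\mathrm{KL}(\pi'\|\pi_J)+\psi-\mathbb E_{\pi'}[h-h']. \tag{7.2}$$
Subtracting $\mathbb E_*h'$ and using $\psi\le\mathbb E_*h$,
$$e'-\gamma\mathcal Pe'\le\tau\,\mathrm{KL}(\pi'\|\pi_J)+\mathbb E_*[(1-\chi)(h-h')]. \tag{7.3}$$

Now take $\pi'=\pi_J$. The relative entropy vanishes, and $0\le h-h'\le h$ by Theorem 2.2. So (7.2) gives $e'\le\gamma\mathcal Pe$. By (7.1), $1-\chi\le1-e^{-h/\tau}\le h/\tau$. Then (7.3) and Jensen's inequality give
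$$e'-\gamma\mathcal Pe'\le\tau^{-1}\mathbb E_*h^2\le\tau^{-1}\gamma^2\,\mathcal P[e^2].$$
Iterate this inequality, and use $\gamma^t\mathcal P^te'\to0$ from Lemma 2.3. ∎

**Proof of Lemma 3.2.** Where $|u-u_0|\ge2y$, the density is at most $e^{-3|u-u_0|^2/(4b)}$. The $q$-th moment in question is therefore at most
$$\int|v|^qe^{-3|v|^2/(4b)}dv\le(C\sqrt q)^q.$$
For the second claim, $\int e^{-\mathcal Q/\tau}du\ge e^{-C\langle x\rangle^2}$. So the first claim applies with $u_0=0$ and $y=C\langle x\rangle$. ∎

### 7.2. Proofs in Section 4

**Proof of Lemma 4.3.** Along the optimal closed loop started at $x$, the drift condition and the Markov property give $D(x_t)\le\rho^tD(x)+Z_t$ with $\|Z_t\|_q\le\sigma(q)$. By Minkowski's inequality, for $b,\beta>0$,
$$\mathcal P^t\big[(b+\beta D)^q\big]\le\big(b+\beta\sigma(q)+\beta\rho^tD\big)^q. \tag{7.4}$$
The case $q=2$ gives (4.2).

Let $s^2=\lambda M\gamma^j$, $b_0=1+\sigma(2)$ and $b_{i+1}=b_i+\rho^{j+i}\sigma(2^{i+2})$. We claim that
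$$f_i\le\big[s\,(b_i+\rho^{j+i}D)\big]^{2^{i+1}}.$$
For $i=0$, this is (4.2). For the induction step, square the bound and apply (7.4) with $q=2^{i+2}$. Every power of $\mathcal P$ in $\mathcal K$ has $t\ge1$, so the coefficient of $D$ gains a factor $\rho$. Averaging the claim for $i=m$ over $x_0$, again by Minkowski's inequality, gives the bound on $\mathbb Ef_m(x_0)$.

Finally, suppose $j+m\ge j_0+m/\nu$, where $\nu=\nu(\rho)$. Then $j\ge j_0$. If $\rho2^{1/a}<1$, the numbers $B_{j,m}$ are bounded, and we are done. If $\rho2^{1/a}>1$, the sum in $B_{j,m}$ is at most $C\rho^{j+m}2^{m/a}$. Hence
$$\gamma^jB_{j,m}^2\le C\gamma^j+C(\gamma\rho^2)^{j+m}\Big(\frac{4^{1/a}}\gamma\Big)^m=C\gamma^j+C(\gamma\rho^2)^{j+m-m/\nu}\le C_1\gamma^{j_0}.\qquad∎$$

**Proof of Lemma 4.5.** By (2.1), $J^*\ge|x|^2/(2L)-C$, so $1+D\asymp\langle x\rangle$. We first show that noise changes $J^*$ by a small relative amount at large states.

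Let $\mathcal L$ be the set of $V\in\mathcal V$ such that, for some $C$,
$$|V(x)-V(x')|\le C\langle x-x'\rangle(1+|x|+|x'|).$$
Using the action law $\pi_V(\cdot|x)$ at the state $x'$ gives
$$TV(x')-TV(x)\le\mathbb E_{u\sim\pi_V(\cdot|x)}\big[\mathcal Q_V(x',u)-\mathcal Q_V(x,u)\big].$$
By the hypotheses on $F$ and $\ell$ and by Lemma 3.2, $T$ maps $\mathcal L$ into itself.

Take $V=C\langle x\rangle^2\ge J^*$, which lies in $\mathcal L$. Given $\eta>0$, Lemma 2.3 provides $t$ with
$$0\le T^tV-J^*\le\gamma^t\mathcal P^t(V-J^*)\le\eta\langle x\rangle^2.$$
Since $T^tV\in\mathcal L$, Young's inequality gives
$$J^*(x')\le J^*(x)+2\eta|x|^2+C_\eta\langle x-x'\rangle^2 .$$
Apply this at the points $F(z)+w$ and $F(z)+w'$, and average over an independent copy $w'$ of $w$. With $Y=\mathcal Q_{J^*}(z)-J^*(x)$, we obtain
$$\gamma J^*(F(z)+w)\le J^*(x)+Y-\ell(z)+C\eta|z|^2+C_\eta\langle w\rangle^2.$$
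For small $\eta$, the bound $|z|^2\le L(\ell+L)$ and (4.3) show that the right side is at most
$$(1-\kappa^{-1}+C\eta)D(x)^2+Y+C_\eta\langle w\rangle^2.$$

It remains to bound $Y=-\tau\log\pi^*(u|x)$. By the Cauchy–Schwarz inequality and Lemma 3.2,
$$\mathbb E_*e^{Y/(2\tau)}=\int\sqrt{\pi^*}\,du\le C\big(\mathbb E_*\langle u\rangle^{k+1}\big)^{1/2}\le C\langle x\rangle^{(k+1)/2}.$$
So $Y'=(Y-\tau(k+1)\log\langle x\rangle)_+$ has $\|Y'\|_q\le Cq$, and $Y\le\eta D(x)^2+C_\eta+Y'$. For $\eta$ small enough, we conclude that
$$D(F(z)+w)\le\rho D(x)+C\big(\langle w\rangle+\sqrt{Y'}\big).$$
Condition (T) and $a\le2$ finish the proof. ∎

### 7.3. Proofs in Section 5

**Proof of Lemma 5.2.** In this proof, $C$ depends only on $(A,B,Q,R,\gamma,\rho)$ and the norm. The constant $b$ may also depend on $\tau$, $r$ and the noise. Every smallness condition on $\varepsilon$ involves only $C$.

For small $\varepsilon$, we have $\ell\ge|z|^2/C-b$. So Assumption 2.1 holds and, as in (2.1), $\mathbb E_\pi|z|^2\le C\ell_\pi+b$.

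Let $\mathcal Q^\circ=J^\circ-\tau\log\pi^\circ$ be the optimal state-action value of the source. Since $J^\circ$ is quadratic, $|\mathcal Q_{J^\circ}-\mathcal Q^\circ|\le\varepsilon(C|z|^2+b)$. Therefore, wherever $\ell_\pi$ is finite,
$$\big|T_\pi J^\circ-J^\circ-\tau\,\mathrm{KL}(\pi\|\pi^\circ)\big|\le\varepsilon(C\ell_\pi+b).$$
Summing this with discounting along $\pi^\circ$ gives $(1-C\varepsilon)J_0\le J^\circ+\varepsilon b$, so $\pi^\circ$ is admissible. Summing along $\pi^*$ gives $(1+C\varepsilon)J^*\ge J^\circ-\varepsilon b$. Thus
$$J^\circ-\varepsilon(C|x|^2+b)\le J^*\le J_0\le J^\circ+\varepsilon(C|x|^2+b),$$
which bounds $e_0$. It also gives
$$-\tau\log\pi^*=\mathcal Q_{J^*}-J^*\ge\xi^\top H\xi-C\varepsilon|z|^2-b\ge\frac{|\xi|^2-C\varepsilon|x|^2-b}{C}.$$
By Lemma 3.2, under $\pi^*$ we have $|\xi|\le C\sqrt\varepsilon\,|x|+Z$ with $\|Z\|_q\le b\sqrt q$. Since $F^\circ=A^\circ x+B\xi$,
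$$|F(z)+w|_*\le\big(|A^\circ|_*+C\sqrt\varepsilon\big)|x|_*+C(Z+|w|)+b .$$
Choose $\varepsilon_0$ with $|A^\circ|_*+C\sqrt{\varepsilon_0}\le\rho$. ∎

**Proof of Lemma 5.4.** Outside the active balls, the target equals the source. On an active $S_i$, we have $|F-F^\circ|\le C\omega|x|$ and $|\log(\bar\pi/\pi^\circ)|\le\beta_i+1\le C\omega|x|^2$. Hence $|\ell-\ell^\circ|\le C\omega|z|^2$. Fix $\omega$ so small that the target is $(\varepsilon,1)$-close and Lemma 5.2 applies. From now on, constants may depend on $\omega$.

By construction, $\mathcal Q_{J^\circ}=J^\circ-\tau\log\bar\pi$, so $TJ^\circ=J^\circ$. Theorem 2.2 gives $J^*=J^\circ$ and $\pi^*=\bar\pi$.

We claim that for every state and action,
$$D(F(z)+w)\le\rho D(x)+|B\xi+w|_* . \tag{7.5}$$
The matrix $A^\circ$ maps the set $\{(1-\omega)v_i\}$ into itself, so $D(A^\circ x)\le(1-c_0)\rho D(x)$. This proves (7.5) outside the active balls. For a follow action on $S_i$, use
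$$D(v_{i-1})\le(1-c_0)\rho D(v_i)\le\rho D(x).$$
For an exit, use $D((1-\omega)v_{i-1})=0$.

The relative entropy $\mathrm{KL}(\pi^\circ\|\bar\pi)$ vanishes outside the active balls. On $S_i$, it is at most $\beta_i\le CD^2$. By (2.3) and (7.5), $e_0\le C(1+D)^2$.

Take as initial law that of $(1-\omega)v_i+B\xi+w$, conditioned on $\xi_1<0$. Since $\bar\pi\le2\pi^\circ$, (7.5) gives drift $(D,\rho,\sigma)$ with $\sigma(q)=C(\sqrt q+\|w\|_q)$, uniformly in $i$, $I$ and $(\beta_i)$. Lemma 3.1 and (4.2) give $\eta_t\le C\gamma^t$. In case (a), we have $\rho>2^{-1/a}$, and Theorem 4.2(b) gives the stronger bound. ∎

**Proof of Lemma 5.5.** Let $g_1=(g+\gamma)/2$. Choose $\zeta$ so small that $g_2:=\gamma(1-\zeta)^2-\zeta>g_1$. The radius $r_i$ of $S_i$ is at least $c\rho_0^{-i}$. So, for $C_3$ large, Chebyshev's inequality and the Gaussian tail bound give
$$\mathbb P(|w|_*>r_i/2)\le\zeta,\qquad\vartheta:=\mathbb P(|B\xi|_*>r_i/2\mid\xi_1\ge0)\le\zeta e^{-\Lambda}.$$

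Fix $x\in S_{i+1}$ and let $h=\gamma\,\mathbb Ee_t(F(z)+w)$. By (7.1), $\pi^{(t+1)}\propto\bar\pi e^{-h/\tau}$. A follow action with $|B\xi|_*\le r_i/2$ has $h/\tau\ge y:=\gamma(1-\zeta)\Lambda$. Therefore
$$\mathbb E_*[e^{-h/\tau}\mid\text{follow}]\le e^{-y}+\vartheta(1-e^{-y})\le e^{-y}(1+\zeta y)\le e^{-(1-\zeta)y}.$$
By Jensen's inequality,
$$\mathbb E_*[e^{-h/\tau}\mid\text{exit}]\ge e^{-\eta_t}\ge e^{-\zeta\Lambda}.$$
Write $\beta=\beta_{i+1}$. The probability of an exit is $s(-\beta)$ under $\bar\pi$, and by the last two displays it is at least $s(g_2\Lambda-\beta)$ under $\pi^{(t+1)}$. By (2.3) and the data processing inequality,
$$e_{t+1}(x)\ge\tau\,\mathrm{kl}\big(s(g_2\Lambda-\beta),\,s(-\beta)\big),$$
where $\mathrm{kl}$ is the relative entropy of Bernoulli laws.

In case (i), this relative entropy is at least $s((g_2-g_1)\Lambda)\,g_1\Lambda-\log2$. It exceeds $g\Lambda$ for all $\Lambda\ge\bar\Lambda$, if $\bar\Lambda$ is large.

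In case (ii), Pinsker's inequality bounds it below by $\frac12\tanh^2(g_2\Lambda/2)$. This is at least $c_1\Lambda^2$ on $(0,\bar\Lambda]$, if $c_1$ is small. ∎

### 7.4. Proofs in Section 6

**Proof of Lemma 6.2.** By Lemma 2.3, there is $M_1$ with $J^*+\gamma^N\mathcal P^Ne_0\le M_1\langle x\rangle^2$ for all $N$. We argue by induction, assuming $J_N\le(M_1+1)\langle x\rangle^2$. Use the notation of the proof of Lemma 3.1, with $\pi=\pi^{(N)}$ and $\pi'=\pi^{(N+1)}$.

For small $\delta$, Lemma 3.2 gives $\mathbb E\langle z\rangle^4\le C\langle x\rangle^4$ under each of $\pi_J$, $\pi'$ and $\pi^*$. Put $\Delta=\widehat{\mathcal Q}_N-\mathcal Q_J$. By Jensen's inequality, $-\tau\log\mathbb E_{\pi_J}e^{-\Delta/\tau}$ lies between $\mathbb E_{\pi'}\Delta$ and $\mathbb E_{\pi_J}\Delta$. Hence
$$|\log(\pi'/\pi_J)|\le C\delta\langle z\rangle^2. \tag{7.6}$$
We also have $|\pi'-\pi_J|\le(\pi'+\pi_J)\min\{1,|\log(\pi'/\pi_J)|\}$. Therefore
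$$\mathrm{KL}(\pi'\|\pi_J)\le\int(\pi'-\pi_J)\log\frac{\pi'}{\pi_J}\,du\le C\min\{\delta\langle x\rangle^2,\ \delta^2\langle x\rangle^4\}. \tag{7.7}$$

By (2.2), $T_{\pi'}J\le J+C\delta\langle x\rangle^2$. Lemma 2.3 shows that $\pi'$ is admissible and that $h'-h\le C\delta\langle z\rangle^2$. Now (7.2) gives $e'\le\gamma\mathcal Pe+C\delta\langle x\rangle^2$. Summing over the preceding steps, with Lemma 2.3, proves the first bound at step $N+1$. For small $\delta$, this closes the induction.

For the second bound, (7.1) and (7.6) give
$$(1-\chi)_+\le(-\log\chi)_+\le\frac{h+C\delta\langle z\rangle^2}\tau,\qquad(\chi-1)_+\le\chi(\log\chi)_+\le\chi\,\frac{\psi+C\delta\langle z\rangle^2}\tau .$$
Moreover,
$$(1-\chi)(h-h')\le(1-\chi)_+h+C\delta(\chi-1)_+\langle z\rangle^2.$$
Insert these estimates and (7.7) into (7.3). Using $\psi^2\le\mathbb E_*h^2\le\mathcal P[e^2]$ and Young's inequality, we get
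$$e'-\gamma\mathcal Pe'\le C\,\mathcal P[e^2]+C\delta^2\langle x\rangle^4 .$$
Iterate this inequality. Since $1+D\asymp\langle x\rangle$, (7.4) with $q=4$ gives $\mathcal P^t\langle x\rangle^4\le C\langle x\rangle^4$, which completes the proof. ∎
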